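\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1]{\medskip\par\noindent{\bf Proof of #1:}\ }{\hfill$\blacksquare$\par}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\oX}{\bar{\mathcal{X}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}

\allowdisplaybreaks

\begin{document}

\title{Asymmetric $X$-Secure $T$-Private Information Retrieval: Asymptotic Capacity and Finite-Message Bounds for Arbitrary Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round private information retrieval of one of $K$ messages from securely stored data, with no limit on the storage size. One arbitrary family of sets specifies which databases may pool their storage, and another specifies which may pool their queries. For every pair of families, we show that the capacity as $K\to\infty$ is the reciprocal of the value of an explicit covering linear program. For every $K\geq2$, we determine the capacity within an additive $1/K$ and within a factor $2-1/K$. When the colluding sets are disjoint, which includes the case $T=1$, a second linear program gives the capacity within an additive $\frac{\log_2K}{K(K-1)}$. None of these gaps depends on the number of databases or on the families. We also extend the database grouping scheme of Nomeir, Vithana and Ulukus from groups to subspaces. The exact capacity for finite $K$ remains open in general.
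\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases and hides which one it is. Sun and Jafar found the capacity for replicated databases without collusion \cite{c_pir} and with any $T\leq N$ of them colluding \cite{colluding},
\begin{align}
C_{TPIR}(T,N,K)=\Big(1+\tfrac{T}{N}+\dots+\big(\tfrac{T}{N}\big)^{K-1}\Big)^{-1}.
\end{align}
Later work treated arbitrary collusion patterns \cite{ylk}, arbitrary eavesdropping patterns \cite{nan_eaves}, and unequal downloads from the databases \cite{traffic}. In these models the databases see the messages.

Secure storage \cite{first_xsecure} hides the messages from any $X$ databases that pool their contents. For $X$-secure $T$-private information retrieval (XSTPIR), Jia, Sun and Jafar \cite{csa} proved that the capacity tends to $(1-\frac{X+T}{N})^+$ as $K\to\infty$. Linear programming bounds and capacities for related problems with graph-based storage appear in \cite{graph,graph_plc}, again with thresholds $X$ and $T$.

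Nomeir, Vithana and Ulukus \cite{nvu} introduced asymmetric XSTPIR (A-XSTPIR), in which security is required only against a given list of sets, called communication links. They form $g>T$ disjoint groups of databases, of sizes $M_1,\dots,M_g\geq2$, none contained in a link. Their main theorem achieves the rate
\begin{align}\label{grouping}
\frac{g}{\sum_{i=1}^gM_i}\,C_{TPIR}(T,g,K).
\end{align}
They also give an upper bound, which meets \eqref{grouping} when every link has size $N-g$ and a balance condition holds. Nomeir and Ulukus \cite{nu} extended this capacity result to collusion inside the groups. To our knowledge, the capacity for general links was unknown even for $T=1$ and $K\to\infty$.

In this paper, we find the asymptotic capacity for all links and all collusion patterns. For finite $K$ we give upper and lower bounds whose gaps are uniform over the patterns. For disjoint colluding sets the gap is $o(1/K)$, so the bounds also determine the $1/K$ term of the capacity. That term vanishes in symmetric XSTPIR with $N>X+T$, but it is nonzero already in the first example of \cite{nvu}.

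Several of our tools are known. We store the messages with the replicated secret sharing of \cite{isn}. Fosli, Ishai, Kolobov and Wootters \cite{fikw} compressed computations on such shares with a linear code, for threshold homomorphic secret sharing. The lower bound in Theorem~\ref{thm_asym} is a weighted, non-threshold version of their idea. Covering programs also arise in computing sums of arbitrarily replicated inputs \cite{sum}. Our converse combines the conditioning on a link from \cite{csa} with the recursion for unequal downloads from \cite{traffic}, and Theorem~\ref{thm_sub} uses the query structure of \cite{colluding}. The new ingredient for finite $K$ is a separate generic decoder for each message. With these decoders, different shares can be retrieved by different strategies while occupying the same downloaded symbols.

\section{System Model and Problem Formulation}

Let $[N]=\{1,\dots,N\}$. There are $K\geq2$ independent messages $W_{1:K}$, each uniform on $\FF_q^L$. Entropies are in $q$-ary units. Database $n$ stores a finite random variable $S_n$, a randomized encoding of the messages whose size is not constrained.

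The \emph{links} form a nonempty family $\XX$ of $M$ proper subsets of $[N]$. They are the supports of the columns of the communication matrix of \cite{nvu}. Security against a single database is imposed by listing it as a link. We write $\oX=[N]\setminus\cX$ and require
\begin{align}\label{security}
I(W_{1:K};S_{\cX})=0,\quad \cX\in\XX.
\end{align}

To retrieve $W_k$, the user sends queries $Q^{[k]}_{1:N}$ in a single round. As in \cite{csa}, on which the converse of \cite{nvu} relies, the queries are generated without knowledge of the storage,
\begin{align}\label{indep}
I(Q^{[k]}_{1:N};W_{1:K},S_{1:N})=0.
\end{align}
The \emph{colluding sets} form a family $\TT$ with union $[N]$. Privacy requires equality in distribution,
\begin{align}\label{privacy}
Q^{[k]}_{\cT}\sim Q^{[k']}_{\cT},\quad \cT\in\TT,\quad k,k'\in[K].
\end{align}
The setting of \cite{nvu} is the case where $\TT$ consists of all sets of size $T$.

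The answer $A_n^{[k]}$ is a fixed function of $(Q_n^{[k]},S_n)$, and its length is determined by the query. Decoding must be exact,
\begin{align}\label{correct}
H(W_k|A^{[k]}_{1:N},Q^{[k]}_{1:N})=0.
\end{align}
Let $Ld_n$ be the expected length of $A_n^{[k]}$. By \eqref{privacy} it does not depend on $k$. We call $d=(d_1,\dots,d_N)$ the \emph{download vector} and write $d(\cB)=\sum_{n\in\cB}d_n$. The rate is $R=1/d([N])$, and the capacity $C_K$ is its supremum over all $L$ and all schemes, linear or not. Grouping symbols lets a scheme work over any finite extension $\FF$ of $\FF_q$ at the same rate, so our results hold for every $q$.

\section{Main Results}

Our first result is stated in terms of the linear program
\begin{align}\label{tau}
\tau=\min_{d\geq0}\ & d([N])\nonumber\\
\text{s.t. }& d(\oX\setminus\cT)\geq1,\quad \cX\in\XX,\ \cT\in\TT.
\end{align}
It is infeasible exactly when some $\cX\cup\cT$ equals $[N]$. In that case we set $1/\tau=0$.

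\begin{theorem}\label{thm_asym}
For all $\XX$, $\TT$ and $K\geq2$,
\begin{align}
\frac1\tau\leq C_K\leq\frac1\tau+\frac1K\Big(1-\frac1\tau\Big).
\end{align}
In particular, $\lim_{K\to\infty}C_K=1/\tau$.
\end{theorem}

\begin{remark}
For thresholds $X$ and $T$, a constant $d$ is optimal in \eqref{tau} by symmetry, and we recover the asymptotic capacity of \cite{csa}. The limit $(g-T)/\sum_iM_i$ of \eqref{grouping} corresponds to one particular feasible point, with $d_n=1/(g-T)$ on the grouped databases and $d_n=0$ elsewhere. Examples 1 and 2 show that this point need not be optimal.
\end{remark}

An additive gap of $1/K$ says little when $\tau$ is much larger than $K$. The next theorem covers that range as well.

\begin{theorem}\label{thm_two}
Let $\mu_K$ be the minimum of $d([N])$ over all $d\geq0$ such that each link $\cX$ satisfies
\begin{align}\label{either}
d(\oX)\geq K\quad\text{or}\quad\min_{\cT\in\TT}d(\oX\setminus\cT)\geq1.
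\end{align}
Then, for all $\XX$, $\TT$ and $K\geq2$,
\begin{align}
\frac1{\mu_K}\leq C_K\leq\Big(2-\frac1K\Big)\frac1{\mu_K}.
\end{align}
\end{theorem}

For disjoint colluding sets we obtain a much smaller additive gap.

\begin{theorem}\label{thm_disj}
Let $\TT$ be a partition of $[N]$ into at least two sets, for instance into singletons ($T=1$). Define
\begin{align}\label{lambda}
\Lambda_K=\min_{d\geq0}\ & d([N])\nonumber\\
\text{s.t. }&(K-1)\,d(\oX\setminus\cT)+d(\oX\setminus\cT')\geq K,
\end{align}
with one constraint for each $\cX\in\XX$ and each ordered pair of distinct $\cT,\cT'\in\TT$. Then, for all $\XX$ and $K\geq2$,
\begin{align}
\frac1{\Lambda_K}\leq C_K\leq\frac1{\Lambda_K}+\frac{\log_2K}{K(K-1)}.
\end{align}
\end{theorem}

For a particular pattern and finite $K$, the rate \eqref{grouping} may lie inside these gaps. Our last result contains it for every $K$.

\begin{theorem}\label{thm_sub}
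Let $U_1,\dots,U_N$ be subspaces of $\FF^v$ with $\sum_{n\in\oX}U_n=\FF^v$ for every link $\cX$. Let $r$ be an integer with $1\leq r<v$ such that, for every $\cT\in\TT$, the space
\begin{align}\label{VT}
V_{\cT}=\bigcap_{\cX\in\XX}\ \sum_{n\in\oX\setminus\cT}U_n
\end{align}
has codimension at most $r$. Then
\begin{align}\label{subrate}
C_K\geq\frac{v}{\sum_{n}\dim U_n}\,C_{TPIR}(r,v,K).
\end{align}
\end{theorem}

\begin{remark}
Given a grouping, take $v=g$. Let $U_n$ be the $i$th coordinate axis if $n$ is in group $i$, and zero if $n$ is in no group. Each group has a member outside each link, so $V_{\cT}$ contains the axis of every group that $\cT$ misses. We may therefore take $r=T$, and \eqref{subrate} becomes \eqref{grouping}. Example 3 gives a family in which other subspaces attain the capacity for every $K$.
\end{remark}

\section{Achievable Scheme}

Both schemes below use the same storage \cite{isn}. Stack the messages into $w\in\FF^{KL}$, and let $E_k$ be the $L\times KL$ matrix with $E_kw=W_k$. Draw shares $(w_{\cX})_{\cX\in\XX}$ uniformly subject to $\sum_{\cX}w_{\cX}=w$, and set
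\begin{align}
S_n=(w_{\cX}: n\notin\cX).
\end{align}
Any $M-1$ shares are jointly independent of $w$, and no member of $\cX$ holds $w_{\cX}$. Hence \eqref{security} holds. Each database stores at most $MKL$ symbols.

A query to database $n$ consists of one matrix $Q_{n,\cX}$ for each share that it holds. The answer is
\begin{align}\label{answer}
A_n=\sum_{\cX:\,n\notin\cX}Q_{n,\cX}\,w_{\cX}.
\end{align}

\subsection{A Scheme with One Decoder per Message}

The lower bounds in Theorems \ref{thm_asym}--\ref{thm_disj} all follow from the next lemma, which this subsection establishes.

\begin{lemma}\label{lem_ach}
Let $d\geq0$ be rational. Suppose that for each link $\cX$ there is a partition $\oX=\cH\cup\cJ$, with empty parts allowed, such that, with $\delta=(1-d(\cJ))^+$,
\begin{align}\label{cond}
d(\oX\setminus\cB)\geq1+(K-1)\delta
\end{align}
holds for $\cB=\emptyset$ and for every $\cB\in\TT$ that meets $\cJ$. Then some linear scheme has download vector $d$.
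\end{lemma}

The partition may differ from link to link. For the share $w_{\cX}$, the databases in $\cH$ will receive queries that serve all $K$ messages at once. Only the queries to $\cJ$ will depend on the desired index $\theta$.

\emph{Decoders.} Choose $L$ so that every $Ld_n$ is an integer. For each $k\in[K]$ and $n\in[N]$, fix a public $L\times Ld_n$ matrix $G_n^{[k]}$, to be chosen in Lemma~\ref{lem_rank}. These matrices are the same for all links. Let $G^{[k]}_{\cB}$ be the concatenation of the $G^{[k]}_n$ with $n\in\cB$.

\emph{Queries.} For a link $\cX$, consider the linear system
\begin{align}\label{system}
G^{[k]}_{\cH}P+G^{[k]}_{\cJ}P^{[k]}=E_k,\quad k\in[K].
\end{align}
The unknown matrices $P,P^{[1]},\dots,P^{[K]}$ have $KL$ columns. The matrix $P$ has $Ld_n$ rows for each $n\in\cH$, and each $P^{[k]}$ has $Ld_n$ rows for each $n\in\cJ$. This system does not involve $\theta$.

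The user draws a uniformly random solution, independently for each link. For $n\in\cH$, the query $Q_{n,\cX}$ consists of the rows of $P$ that belong to $n$. For $n\in\cJ$, it consists of the rows of $P^{[\theta]}$ that belong to $n$. The answer \eqref{answer} then has $Ld_n$ symbols.

The coefficient matrix of \eqref{system} is
\begin{align}\label{gamma}
\Gamma_{\cX}=\begin{bmatrix}
G^{[1]}_{\cH}&G^{[1]}_{\cJ}& &0\\
\vdots& &\ddots& \\
G^{[K]}_{\cH}&0& &G^{[K]}_{\cJ}
\end{bmatrix}.
\end{align}
It has $KL$ rows, and one column for each row of the unknowns. Let $\Gamma_{\cX}(\theta,\cB)$ be obtained from it by deleting the columns of those rows that are sent to databases in $\cB$ when the index is $\theta$. The following lemma is proved in Section~\ref{proofs}.

\begin{lemma}\label{lem_rank}
Over a large enough $\FF$, the matrices $G_n^{[k]}$ can be chosen so that $\Gamma_{\cX}(\theta,\cB)$ has rank $KL$ for every link $\cX$, every $\theta$, and every $\cB$ that satisfies \eqref{cond} for that link.
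\end{lemma}

The case $\cB=\emptyset$ shows that \eqref{system} has solutions.

\emph{Decoding.} By \eqref{answer} and \eqref{system} with $k=\theta$,
\begin{align}
\sum_nG_n^{[\theta]}A_n=\sum_{\cX}E_\theta w_{\cX}=W_\theta.
\end{align}

\emph{Privacy.} Fix $\cT\in\TT$ and a link $\cX$. If $\cT$ misses $\cJ$, its queries for this link form a fixed submatrix of $P$, whose distribution does not depend on $\theta$. If $\cT$ meets $\cJ$, then $\Gamma_{\cX}(\theta,\cT)$ has full row rank. Every value of the rows sent to $\cT$ therefore extends to the same number of solutions of \eqref{system}, so these rows are uniform for every $\theta$. The draws for different links are independent, so \eqref{privacy} follows. This proves Lemma~\ref{lem_ach}.

\subsection{A Subspace-Based Scheme}

We now prove Theorem~\ref{thm_sub}. Its hypotheses are preserved by field extension, so we may take $\FF$ large. Let the columns of $G_n$ be a basis of $U_n$. For each $\cT$, choose an $r\times v$ matrix $\Pi_{\cT}$ of rank $r$ whose kernel lies in $V_{\cT}$.

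\emph{A single request.} Suppose that the user wants $Zw$ for some $v\times KL$ matrix $Z$. Independently for each link, the user draws a uniform solution of
\begin{align}
\sum_{n\in\oX}G_nQ_{n,\cX}=Z.
\end{align}
Solutions exist because $\sum_{n\in\oX}U_n=\FF^v$. Then $\sum_nG_nA_n=Zw$, at a cost of $\sum_n\dim U_n$ symbols.

If $\Pi_{\cT}Z=\Pi_{\cT}Z'$, then \eqref{VT} lets us write, for each link, $Z'-Z=\sum_{n\in\oX\setminus\cT}G_nY_n$. Adding the $Y_n$ to the queries is a bijection from the solutions for $Z$ to those for $Z'$, and it leaves the queries to $\cT$ unchanged. Thus the distribution of the queries to $\cT$ depends on $Z$ only through $\Pi_{\cT}Z$.

\emph{Combining requests.} The user makes many such requests in parallel, with fresh randomness for each, arranged as in \cite{colluding}. Set $L=v^K$. For each nonempty $\cK\subseteq[K]$, there are
\begin{align}
\nu_{\cK}=r^{K-|\cK|}(v-r)^{|\cK|-1}
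\end{align}
requests of type $\cK$. Together they return $\sum_{k\in\cK}Z_{\cK,k}W_k$, where each $Z_{\cK,k}$ has size $v\nu_{\cK}\times L$. For nonempty $\cK$ with $\theta\notin\cK$, write $\cK'=\cK\cup\{\theta\}$. Direct calculation gives
\begin{align}\label{counts}
\sum_{\cK\ni k}\nu_{\cK}=v^{K-1},\qquad r(\nu_{\cK}+\nu_{\cK'})=v\nu_{\cK}.
\end{align}

For each such $\cK$, fix a $v(\nu_{\cK}+\nu_{\cK'})\times v\nu_{\cK}$ matrix $F_{\cK}$ such that its top square block and all the matrices $(I\otimes\Pi_{\cT})F_{\cK}$ are invertible. The latter are square by \eqref{counts}. Since $I\otimes\Pi_{\cT}$ has full row rank, each of these determinants is a nonzero polynomial in the entries of $F_{\cK}$. Hence $F_{\cK}$ exists over a large field.

The user draws independent uniform invertible $L\times L$ matrices $R_1,\dots,R_K$. The rows of $R_\theta$ are partitioned into the matrices $Z_{\cK,\theta}$ with $\theta\in\cK$. For $k\neq\theta$, take disjoint blocks $R_{k,\cK}$ of $v\nu_{\cK}$ rows of $R_k$, one for each $\cK$ that contains $k$ but not $\theta$. By \eqref{counts}, this uses $rv^{K-1}\leq L$ rows. Set
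\begin{align}
\begin{bmatrix}Z_{\cK,k}\\ Z_{\cK',k}\end{bmatrix}=F_{\cK}R_{k,\cK}.
\end{align}

\emph{Decoding.} For $\theta\notin\cK$, the requests of type $\cK$ determine $\sum_{k\in\cK}R_{k,\cK}W_k$, and hence the interference in the requests of type $\cK'$. Removing all interference leaves $R_\theta W_\theta$.

\emph{Privacy.} Fix $\cT$ and $k$, and stack the matrices $(I\otimes\Pi_{\cT})Z_{\cK,k}$ over all $\cK\ni k$. Whether or not $k=\theta$, the result is a fixed $rv^{K-1}\times L$ matrix of full row rank multiplied by $R_k$. It is therefore uniform over all full-row-rank matrices of that size. These stacks are independent over $k$, and they determine $\Pi_{\cT}Z$ for every request. This gives \eqref{privacy}.

\emph{Rate.} There are $\sum_{\cK}\nu_{\cK}=(v^K-r^K)/(v-r)$ requests, each costing $\sum_n\dim U_n$ symbols. Dividing $L=v^K$ by the total gives \eqref{subrate}.

\section{Examples}

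\subsection{Example 1}

Take $N=4$, $T=1$ and the links $\{1,2\},\{3\},\{4\}$. This is the pattern of \cite[Example 1]{nvu}. Grouping achieves $\frac{1}{4(1-2^{-K})}$, which is $\frac13$ at $K=2$ and decreases to $\frac14$.

By symmetry, \eqref{lambda} has an optimum of the form $d=(a,a,b,b)$. The link $\{1,2\}$ forces $b\geq1$. The link $\{3\}$, with $\cT=\{4\}$ and $\cT'=\{1\}$, forces $(2K-1)a+b\geq K$. Under these two constraints, $2a+2b$ is smallest at $b=1$ and $a=\frac{K-1}{2K-1}$, and this point satisfies the remaining constraints. Hence
\begin{align}\label{ex1}
\frac1{\Lambda_K}=\frac13+\frac1{18K-12},
\end{align}
which exceeds the grouping rate for every $K\geq2$. Theorem~\ref{thm_disj} gives
\begin{align}
C_K=\frac13+\frac1{18K}+O\Big(\frac{\log K}{K^2}\Big).
\end{align}
The order $1/K$ in Theorem~\ref{thm_asym} therefore cannot be improved, even when $1/\tau>0$.

Dropping database 1 or 2 leaves XSTPIR with $N=3$ and $X=T=1$, whose capacity is $\frac{1}{3(1-2^{-K})}$ \cite[Theorem 4]{csa}. This is larger than \eqref{ex1} for $K\leq4$ and smaller for every $K\geq5$.

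\subsection{Example 2}

The pattern of \cite[Example 2]{nvu} has $N=7$ and $T=1$. Written as strings of digits, the complements of its links are
\begin{gather*}
4567,\quad 2347,\quad 2467,\quad 1567,\quad 1357,\\
1237,\quad 12356,\quad 12346,\quad 345.
\end{gather*}
As $K\to\infty$, the lower and upper bounds of \cite{nvu} tend to $\frac13$ and $\frac12$. The grouping there drops database 7.

Let $d_1=d_2=d_6=\frac14$ and $d_3=d_4=d_5=d_7=\frac12$. Each complement has weight at least $\frac32$, so $d$ is feasible in \eqref{tau} and $\tau\leq\frac{11}4$.

For the reverse inequality, multiply the constraints for the sets $267$, $167$, $127$ by $\frac13$, those for $246$, $156$, $123$ by $\frac16$, and those for $34$, $35$, $45$ by $\frac5{12}$. Their sum is $d([7])\geq\frac{11}4$. The asymptotic capacity is thus $\frac4{11}$. This rate is achievable for every $K$, and it exceeds the grouping rate $\frac{1}{3(1-3^{-K})}$ for $K\geq3$.

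If $d_7=0$, the same constraints give $d_1+d_2+d_6\geq\frac32$ and $d_3+d_4+d_5\geq\frac32$. Without database 7 the asymptotic capacity is therefore only $\frac13$, so the database that grouping drops is needed.

\subsection{Example 3}

Let each of $g$ companies own $m$ databases. The links are all sets with $x$ databases from each company, where $1\leq x<m$. The colluding sets are all unions of $t$ companies, where $1\leq t<g$. We show that, for every $K\geq2$,
\begin{align}\label{ex3}
C_K=\Big(1-\frac xm\Big)C_{TPIR}(t,g,K).
\end{align}
The case $x=m-1$, $t=1$ belongs to the family solved in \cite{nu}.

For achievability, split $\FF^{g(m-x)}$ into one summand of dimension $m-x$ per company. Assign to the databases of a company $m$ lines, any $m-x$ of which span its summand. Theorem~\ref{thm_sub} with $r=t(m-x)$ gives the rate in \eqref{ex3}.

For the converse, fix a link and use Lemma~\ref{lem_conv} below. Han's inequality, applied to the answers of the $g$ companies, gives $1+h_k\leq\frac gt h_{k-1}$ for $k\geq2$. Hence $d(\oX)\geq1+h_1\geq1/C_{TPIR}(t,g,K)$. The average of $d(\oX)$ over all links is $(1-\frac xm)d([N])$, which proves \eqref{ex3}.

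Here a group needs at least $x+1$ members, so the factor $g/\sum_iM_i$ in \eqref{grouping} is at most $\frac1{x+1}$ for any grouping. In contrast, \eqref{ex3} tends to $1$ as $m$ and the number of companies grow with $x$ and $t$ fixed.

\section{Conclusions}

We determined the asymptotic capacity of A-XSTPIR for arbitrary links and arbitrary collusion. It depends on the two patterns only through the unions $\cX\cup\cT$. For finite $K$, we located the capacity within a factor $2-1/K$ for all patterns, and within an additive $O(K^{-2}\log K)$ for disjoint colluding sets. We have not determined the exact capacity for finite $K$ in general, or its $1/K$ term for overlapping colluding sets. We also made no attempt to minimize storage or upload.

\section{Proofs}\label{proofs}

We prove Lemma~\ref{lem_rank}, then a converse lemma, and then Theorems \ref{thm_asym}--\ref{thm_disj}.

\begin{Proof}{Lemma~\ref{lem_rank}}
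Regard the entries of all $G_n^{[k]}$ as indeterminates, and fix $\cX$, $\theta$ and $\cB$ satisfying \eqref{cond}. The nonzero entries of \eqref{gamma} are distinct indeterminates. We match the rows of $\Gamma_{\cX}(\theta,\cB)$ to distinct columns along nonzero entries.

A block row $k\neq\theta$ has $Ld(\cJ)$ columns that meet no other block row. Matching as many of its rows as possible to these columns leaves $L\delta$ rows. Block row $\theta$ has $Ld(\cJ\setminus\cB)$ such columns, which leaves $L(1-d(\cJ\setminus\cB))^+$ rows. The $Ld(\cH\setminus\cB)$ columns that remain in the first block column are nonzero in every row. The matching can therefore be completed if
\begin{align}
(K-1)\delta+(1-d(\cJ\setminus\cB))^+\leq d(\cH\setminus\cB).
\end{align}
If $d(\cJ\setminus\cB)\leq1$, this is \eqref{cond}. Otherwise $\delta=0$ and the left side is zero.

In the determinant of the matched columns, different permutations give different monomials, and the matching gives one of them. The determinant is thus a nonzero polynomial. The product of these polynomials over the finitely many triples $(\cX,\theta,\cB)$ is nonzero, so it takes a nonzero value over every large enough extension of $\FF_q$.
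\end{Proof}

\medskip
For the converse, fix any scheme and any link $\cX$. For $\cB\subseteq\oX$ and $k\in[K]$, define
\begin{align}
f_k(\cB)&=\tfrac1LH(A^{[k]}_{\cB}|S_{\cX},W_{1:k-1},Q^{[k]}_{1:N}),\\
h_k&=\tfrac1LH(A^{[k]}_{\oX}|S_{\cX},W_{1:k},Q^{[k]}_{1:N}).
\end{align}
Each $f_k$ is subadditive, $f_k(\cB)\leq d(\cB)$, and $h_k\geq0$. The next lemma is the basic step of \cite[Lemmas 3 and 4]{csa}, stated for arbitrary patterns.

\begin{lemma}\label{lem_conv}
We have $f_k(\oX)=1+h_k$ for all $k$. For $k\geq2$ and $\cT\in\TT$, we have $f_k(\cT\cap\oX)\leq h_{k-1}$.
\end{lemma}

\begin{Proof}{Lemma~\ref{lem_conv}}
The answers of $\cX$ are functions of $S_{\cX}$ and the queries. By \eqref{correct},
\begin{align}
Lf_k(\oX)&=H(W_k,A^{[k]}_{\oX}|S_{\cX},W_{1:k-1},Q^{[k]}_{1:N})\\
&=H(W_k|S_{\cX},W_{1:k-1},Q^{[k]}_{1:N})+Lh_k.
\end{align}
The first term equals $L$ by \eqref{security} and \eqref{indep}.

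Now let $\cB=\cT\cap\oX$. For a fixed value $z$ of the queries to $\cB$, let $\phi(z)$ be the entropy of the answers of $\cB$ to $z$, given $S_{\cX}$ and $W_{1:k-1}$. By \eqref{indep}, for every $j$,
\begin{align}
H(A^{[j]}_{\cB}|S_{\cX},W_{1:k-1},Q^{[j]}_{1:N})=\mathbb{E}\big[\phi(Q^{[j]}_{\cB})\big].
\end{align}
By \eqref{privacy}, this does not depend on $j$. It equals $Lf_k(\cB)$ for $j=k$, and it is at most $Lh_{k-1}$ for $j=k-1$.
\end{Proof}

\medskip
As in \cite{traffic}, we apply privacy to some of the answers and bound the others by their lengths. For $k\geq2$ and $\cT,\cT'\in\TT$, Lemma~\ref{lem_conv} and subadditivity give
\begin{align}
h_1&\leq d(\oX)-1,\label{r0}\\
h_k&\leq h_{k-1}+d(\oX\setminus\cT)-1,\label{r1}\\
h_k&\leq 2h_{k-1}+d(\oX\setminus(\cT\cup\cT'))-1.\label{r2}
\end{align}
Add \eqref{r0} and the inequalities \eqref{r1} for $k=2,\dots,K$. Since $h_K\geq0$,
\begin{align}\label{key}
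d(\oX)+(K-1)\,d(\oX\setminus\cT)\geq K.
\end{align}
In the converse arguments below, $D=d([N])=1/R$. Note that $D\geq1$ by \eqref{r0}.

\begin{Proof}{Theorem~\ref{thm_asym}}
If \eqref{tau} is infeasible, the lower bound is trivial. Otherwise it has a rational optimum, to which Lemma~\ref{lem_ach} applies with $\cH=\emptyset$ and $\delta=0$ for every link.

For the upper bound, if $D\geq K$ then $R\leq1/K$ and we are done. If $D<K$, then \eqref{key} shows that $\frac{K-1}{K-D}\,d$ is feasible in \eqref{tau}. Hence
\begin{align}
\frac1\tau\geq\frac{K-D}{(K-1)D}=\frac{KR-1}{K-1},
\end{align}
which rearranges to the stated bound.
\end{Proof}

\begin{Proof}{Theorem~\ref{thm_two}}
The feasible set is a finite union of rational polyhedra, so $\mu_K$ is attained at a rational point. Apply Lemma~\ref{lem_ach} to that point. For a link with $d(\oX)\geq K$, take $\cJ=\emptyset$, so that $\delta=1$ and only $\cB=\emptyset$ has to be checked. For every other link, take $\cH=\emptyset$, so that $\delta=0$. In both cases \eqref{cond} follows from \eqref{either}.

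Conversely, let $d$ be the download vector of any scheme, and put $c=2-1/K$. If $d(\oX\setminus\cT)<1/c$ for some $\cT$, then \eqref{key} gives
\begin{align}
d(\oX)>K-\frac{K-1}{c}=\frac Kc.
\end{align}
Thus $cd$ satisfies \eqref{either} for every link, and $\mu_K\leq cD$.
\end{Proof}

\begin{Proof}{Theorem~\ref{thm_disj}}
Each $\oX$ is nonempty, and no database lies in both $\cT$ and $\cT'$. Hence \eqref{lambda} is feasible and has a rational optimum $d$. For each link, choose $\cT$ minimizing $d(\oX\setminus\cT)$, and set $\cH=\oX\cap\cT$ and $\cJ=\oX\setminus\cT$. Then $\cT$ misses $\cJ$. Every other $\cT'\in\TT$ satisfies \eqref{cond}. If $\delta=0$, this follows from the choice of $\cT$. If $\delta>0$, then \eqref{lambda} gives
\begin{align}
d(\oX\setminus\cT')\geq K-(K-1)(1-\delta)=1+(K-1)\delta.
\end{align}
At least one such $\cT'$ exists, so \eqref{cond} also holds for $\cB=\emptyset$. Lemma~\ref{lem_ach} now gives $C_K\geq1/\Lambda_K$.

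For the converse, take any scheme, a link $\cX$, and distinct $\cT,\cT'\in\TT$. Put $e=d(\oX\setminus\cT)$, $e'=d(\oX\setminus\cT')$ and $e''=d(\oX\setminus(\cT\cup\cT'))$. Since $\cT$ and $\cT'$ are disjoint,
\begin{align}\label{modular}
d(\oX)+e''=e+e'.
\end{align}
Let $s=\lceil\log_2K\rceil$, so that $1\leq s\leq K-1$. We use \eqref{r2} for the last $s$ steps of the recursion and \eqref{r1} for the earlier ones.

Inequality \eqref{r2} says that $h_k+e''-1\leq2(h_{k-1}+e''-1)$. Therefore
\begin{align}
h_{K-s}+e''-1\geq2^{-s}(h_K+e''-1)\geq-2^{-s}.
\end{align}
Inequalities \eqref{r0} and \eqref{r1} give
\begin{align}
h_{K-s}\leq d(\oX)-1+(K-s-1)(e-1).
\end{align}
Combining these two bounds with \eqref{modular} yields $(K-s)(e-1)+e'-1\geq-2^{-s}$, that is,
\begin{align}\label{almost}
(K-1)e+e'\geq K-(s-1)(1-e)-2^{-s}.
\end{align}

By \eqref{key}, $1-e\leq\frac{D-1}{K-1}$. Moreover, $0\leq s-1\leq\log_2K$ and $2^{-s}\leq\frac1K\leq\frac{\log_2K}{K-1}$. With $\epsilon=\frac{\log_2K}{K(K-1)}$, inequality \eqref{almost} therefore implies
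\begin{align}
(K-1)e+e'\geq K(1-\epsilon D).
\end{align}
If $\epsilon D\geq1$, then $R\leq\epsilon$ and we are done. Otherwise $d/(1-\epsilon D)$ is feasible in \eqref{lambda}, so $1/\Lambda_K\geq(1-\epsilon D)/D=R-\epsilon$.
\end{Proof}

\end{document}
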